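\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dis}{dis}

\title{When Does Learnability Imply Private Learnability?\\ A Geometric Characterization}
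\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afzali et al.\ recently proved that learnability in total variation distance implies learnability under approximate differential privacy. We determine all separable metric losses for which solvability implies private solvability. Call a metric space \emph{decomposable} if it has random partitions into arbitrarily small cells that rarely separate very close points. Every solvable estimation problem with parameter space $M$ is privately solvable if and only if $M$ is decomposable. The criterion is also exact for each individual problem that is stable under mixing, which includes density estimation and all linear functionals on convex models. Up to uniform equivalence, the separable decomposable spaces are exactly the learnable classes of discrete distributions. Finally, privacy cannot be replaced by stronger forms of stability: some learnable classes have no globally stable learner, and some have no replicable learner.
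\end{abstract}

\section{Introduction}

Suppose a parameter of an unknown distribution can be estimated to any accuracy from finitely many samples. Can it still be estimated under differential privacy (DP)~\cite{DMNS06}?

For pure DP the answer is geometric. It is yes exactly when the parameter space has a finite cover at every scale, by packing arguments and the exponential mechanism (see, for example,~\cite{HT10,BKSW19}). Approximate DP can do much more, and the known answers vary from problem to problem. The mean of a unit-variance Gaussian can be estimated privately anywhere on the real line. A distribution function on the line cannot be estimated privately in Kolmogorov distance~\cite{BNSV15}. Binary classification is governed by the Littlestone dimension~\cite{ALMM19,BunLM20}.

A long line of work gives generic \emph{sufficient} conditions. These include locally small covers~\cite{BKSW19}, aggregation with suitable noise~\cite{NRS07,AL22,TCK22}, and robustness together with volume bounds~\cite{HKMN23,AUZ23}. Most recently, Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis and Singhal~\cite{AAB26} proved Ashtiani's conjecture: for density estimation in total variation (TV) distance, no condition is needed at all. They point out that their argument is tied to this loss, because it draws new samples from the estimate. This raises the general question.

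\begin{question}\label{q:main}
For which losses does learnability imply private learnability? When the implication fails, what is the obstruction?
\end{question}

We answer Question~\ref{q:main} for every loss that is a separable metric. Random low-diameter partitions play the role for approximate DP that finite covers play for pure DP. When such partitions do not exist, the obstruction is always the interior point problem.

\subsection{Results}

Throughout, $\cX$ is a standard Borel space and $\Delta(\cX)$ is the set of distributions on it. Estimators are measurable and may be randomized.

\begin{definition}[Estimation problem]\label{def:problem}
An \textbf{estimation problem} consists of a model $\cP\subseteq\Delta(\cX)$ and a map $\theta$ from $\cP$ onto a metric space $(M,d)$, the parameter space. It is \textbf{solvable} with sample complexity $m$ if, for all $\alpha,\beta\in(0,1)$, some estimator $A$ satisfies
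\[
\Pr_{S\sim p^{m(\alpha,\beta)}}[d(A(S),\theta(p))\le\alpha]\ge1-\beta\qquad\text{for all }p\in\cP .
\]
It is \textbf{privately solvable} if, for all $\alpha,\beta,\eps,\delta\in(0,1)$, an $(\eps,\delta)$-DP estimator achieves this guarantee with $O_{\alpha,\beta}(\log(2/\delta)/\eps)$ samples.
\end{definition}

A class $\cQ\subseteq\Delta(\cX)$ is \emph{learnable} if the problem $\theta(p)=p$, $d=\TV$ is solvable. As usual, a learner may output distributions outside $\cQ$.\footnote{For separable $M$ it makes no difference whether estimates may lie in a larger metric space. Projecting onto a countable dense subset of $M$ costs a constant factor in accuracy and preserves privacy.}

\begin{definition}[Decomposable space]\label{def:dec}
A metric space $M$ is \textbf{decomposable} if, for all $\alpha,\gamma>0$, there is $\eta=\eta(\alpha,\gamma)\in(0,\alpha]$ with the following property. Every finite subset of $M$ has a random partition into cells of diameter at most $\alpha$, such that any two points at distance at most $\eta$ are separated with probability at most $\gamma$.
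\end{definition}

Such partitions are a standard tool in algorithms and metric geometry~\cite{Bar96,CCG98,LN05}. We allow any modulus $\eta$, which makes the condition a small-scale analogue of Yu's property~A~\cite{Yu00}; see also~\cite{Zah76}. Totally bounded spaces, uniformly discrete spaces and $\R^N$ are decomposable. The unit ball of $\ell_2$ is not (Example~\ref{ex:cubes}).

The parameter space cannot decide every individual problem. If each record equals the parameter, a private histogram succeeds whatever the metric is. The next condition excludes such cases.

\begin{definition}[Mixture-stable problem]\label{def:mix}
A problem is \textbf{mixture-stable} if for every $\zeta>0$ there is $\eta>0$ with the following property. Whenever $k\ge1$ and $p_1,\dots,p_k\in\cP$ have parameters pairwise within $\eta$, some $q\in\cP$ satisfies
$\TV(q,\frac1k\sum_ip_i)\le\zeta$ and $d(\theta(q),\theta(p_1))\le\zeta$.
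\end{definition}

The following problems are all mixture-stable.
\begin{itemize}[itemsep=1pt]
\item Density estimation in TV or Hellinger distance, for any class. Take $q=p_1$.
\item Any affine map from a convex model into a normed space. Take $q$ to be the mixture. This covers means, distribution functions, counting queries, kernel mean embeddings, and learning in any integral probability metric.
\item Minimizers of a Lipschitz, strongly convex loss over a convex model. Here $\theta(p_1)$ is $O(\eta)$-optimal for each $p_i$, hence for the mixture, so it is within $O(\sqrt\eta)$ of the mixture's minimizer.
\end{itemize}

\begin{theorem}[Characterization of private estimation; informal version of Theorems~\ref{thm:lower} and~\ref{thm:main}]\label{thm:intro-main}
Consider a solvable, mixture-stable problem with a separable parameter space $M$.
\begin{enumerate}[itemsep=1pt]
\item If $M$ is decomposable, the problem is privately solvable.
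\item Otherwise there is $\alpha>0$ such that, for all $n,\eps,\delta$, every $(\eps,\delta)$-DP estimator with $n$ samples is $\alpha$-accurate with worst-case probability at most $n\delta$.
\end{enumerate}
\end{theorem}

The second part holds for arbitrarily large $\eps$. It stops applying only at $\delta=1/n$, where DP allows a random record to be published. As far as we know, no necessary and sufficient geometric condition of this generality was known for approximate DP.

Our second result identifies the losses for which the analogue of Ashtiani's conjecture holds in every model.

\begin{theorem}[The losses for which privacy is automatic]\label{thm:losses}
For a separable metric space $M$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item Every solvable estimation problem with parameter space $M$ is privately solvable.
\item $M$ is decomposable.
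\item $M$ is uniformly equivalent to $(\cQ,\TV)$ for a learnable class $\cQ$ on a countable domain.
\end{enumerate}
\end{theorem}

A uniform equivalence is a bijection that is uniformly continuous in both directions. So every loss for which privacy is automatic is, up to reparametrization, the TV distance of a learnable class. In this sense the theorem of~\cite{AAB26} is universal. The choice of distance does matter: their theorem fails for the Wasserstein distance on the real line (Corollary~\ref{cor:w1}).

In binary classification, private learnability is equivalent to two stronger-looking properties~\cite{BunLM20,BGH23,KKMV23}. \emph{Global stability} asks that one accurate output appear with constant probability. \emph{Replicability}~\cite{ILPS22} asks that two runs with a shared seed agree. Neither extends to all learnable distribution classes.

\begin{theorem}[Privacy cannot be upgraded; informal version of Theorems~\ref{thm:global} and~\ref{thm:norep}]\label{thm:intro-limits}
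There are two classes, each learnable with $O(\log(2/\beta)/\alpha)$ samples, such that the first has no globally stable learner and the second has no replicable learner. The first has a countable domain.
\end{theorem}

Our characterization is qualitative. The lower bound uses Ramsey's theorem and does not give sharp rates, and we do not address running time. Our upper bound needs separability, so it recovers the theorem of~\cite{AAB26} only for classes with a common dominating measure.

\subsection{Techniques}

The upper bound is subsample-and-aggregate~\cite{NRS07} with randomized rounding, as in~\cite{GKM21,ILPS22,BGH23}. The main contribution is the converse.

A natural attempt is to convert a private estimator into a replicable one~\cite{BGH23}, fix the seed, and partition $M$ by the output. This does not work, because the output depends on $p$ and not only on $\theta(p)$. Two distributions with nearly the same parameter can be mutually singular, and then nothing forces their outputs to agree.

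We argue from the other side. If $M$ is not decomposable, duality gives a random walk on $M$ that takes tiny steps and has a spectral gap on every set of small diameter. Draw a path $X_1,\dots,X_N$ of this walk. The whole path lies in a tiny ball. Given secret times $t_1,\dots,t_k$, run the private estimator on samples with parameters $X_{t_1},\dots,X_{t_k}$, and let $Z$ be the output.

Distances say nothing about the secret times, since $Z$ is about equally close to every point of the path. Nevertheless, the spectral gap forces $Z$ to be much more likely given the nearest point that was used than given any point outside the used time interval. A likelihood test therefore finds a time between $\min_it_i$ and $\max_it_i$. This solves the interior point problem privately on a domain of any size, which is impossible~\cite{BNSV15}.

To realize a decomposable space as a learnable class, we let a sample reveal, with probability $2^{-j}$, a random rounding of the parameter at the $j$th scale. Each scale determines the laws of the coarser ones. This iterates an idea of Bun, Kamath, Mouzakis and Singhal~\cite{BKMS24}, who reveal the parameter through one light component. Both classes in Theorem~\ref{thm:intro-limits} have this layered form.

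\subsection{AI Disclosure}
An AI system produced the results and the text. The proofs have not been checked by a human or by a proof assistant.

\section{Preliminaries}

We write $\N=\{1,2,\dots\}$, and $B(x,r)$ for a closed ball. Datasets are neighbors if they differ in one entry.

\begin{definition}[Differential privacy~\cite{DMNS06}]
An algorithm $A$ is $(\eps,\delta)$-DP if $\Pr[A(S)\in B]\le e^\eps\Pr[A(S')\in B]+\delta$ for all neighbors $S,S'$ and all measurable $B$.
\end{definition}

This guarantee is preserved by post-processing and by averaging over data-independent randomness.

\begin{definition}[Replicability~\cite{ILPS22}]
A problem is \emph{replicably solvable} if, for all $\alpha,\rho\in(0,1)$, there are $n$ and a jointly measurable estimator $A(S;r)$ such that, for all $p\in\cP$,
\[
\Pr\big[A(S;r)=A(S';r)\text{ and }d(A(S;r),\theta(p))\le\alpha\big]\ge1-\rho .
\]
Here $S,S'\sim p^n$ and the seed $r\sim\mathrm U([0,1])$ are independent. The two runs may also use unshared coins.
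\end{definition}

A seed in any standard Borel space can be generated from $r$. We use two standard facts.

\begin{fact}[Correlated sampling~\cite{KT02,AS19}]\label{fact:cs}
Any finite family $(\mu_x)$ of distributions on a finite set has a coupling $(Z_x)$ with $\Pr[Z_x\ne Z_y]\le2\TV(\mu_x,\mu_y)$ for all $x,y$.
\end{fact}

\begin{fact}[Stability-based mode; see~{\cite[Proposition~3.4]{Vad17}}]\label{fact:mode}
There is a constant $C$ such that, for $\eps,\delta\in(0,1)$ and $k\ge C\log(2/\delta)/\eps$, some $(\eps,\delta)$-DP algorithm on $k$-tuples has the following guarantee. If one value fills at least $3k/4$ positions, it is returned with probability at least $1-\delta$.
\end{fact}

We also need the impossibility of finding interior points privately~\cite{BNSV15}, with a sharp dependence on $\delta$. Appendix~\ref{app:ramsey} proves this version by the Ramsey method of~\cite{ALMM19}.

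\begin{lemma}[Interior points]\label{lem:ip}
For all $k\in\N$, $\eps\ge0$ and $\xi>0$ there is $N$ such that every $(\eps,\delta)$-DP algorithm $I:[N]^k\to[N]$ has an input $t$ with
$\Pr[\min_it_i\le I(t)\le\max_it_i]\le k\delta+\xi$.
\end{lemma}

\section{Decompositions}

We show that a separable metric space has either a good rounding scheme or an expanding random walk.

\begin{lemma}[Rounding]\label{lem:round}
Let $M$ be decomposable, with a countable dense subset $D$. For all $\alpha,\gamma>0$ there is a measurable map $\Phi:M\times[0,1]\to D$ such that $d(\Phi(x,r),x)\le2\alpha$ for all $x,r$, and
\[
\Pr_r[\Phi(x,r)\ne\Phi(y,r)]\le\gamma\qquad\text{whenever }d(x,y)\le\eta(\alpha,\gamma)/3 .
\]
\end{lemma}

\begin{proof}
Enumerate $D$ and write $\eta=\eta(\alpha,\gamma)$. The equivalence relations on $D$ whose classes have diameter at most $\alpha$ form a compact subset of $\{0,1\}^{D\times D}$. For each $n$, partition the first $n$ points as in Definition~\ref{def:dec}, and make the other points singletons. A subsequence of these laws converges weakly. The event that two given points are separated is clopen. So in the limit, any two points of $D$ within distance $\eta$ are separated with probability at most $\gamma$.

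Use $r$ to draw a partition from the limit law. Let $\tilde x$ be the first point of $D$ within $\eta/3$ of $x$, and let $\Phi(x,r)$ be the first point of the cell of $\tilde x$. Both claims follow from the triangle inequality.
\end{proof}

Say that $M$ \emph{fails at $(R,\gamma)$} if no $\eta>0$ satisfies Definition~\ref{def:dec} for diameter $R$ and probability $\gamma$. The next lemma is a standard combination of duality and Cheeger's inequality; compare~\cite{Tes09}.

\begin{lemma}[Expanding walks]\label{lem:walk}
Suppose $M$ fails at $(R,\gamma)$, and let $\lambda=1-\gamma^2/16$. For every $\eta>0$ there is a reversible Markov chain $P$ on a finite set $F\subseteq M$, with a positive stationary distribution $\pi$, such that:
\begin{enumerate}[itemsep=1pt]
\item every step has length at most $\eta$;
\item for every $U\subseteq F$ of diameter at most $R$, the operator $P_U=1_UP1_U$ has norm at most $\lambda$ on $L^2(\pi)$.
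\end{enumerate}
\end{lemma}

\begin{proof}
Take a finite set $F_0$ that has no random partition with parameters $R,\gamma,\eta$. By the minimax theorem there are weights $w\ge0$ of total $1$, on pairs of distinct points within distance $\eta$, such that every partition of $F_0$ into cells of diameter at most $R$ cuts weight more than $\gamma$.

Start with $F=F_0$. Degrees, and their sums $\vol(\cdot)$, always refer to the weighted graph induced on the current $F$. While some nonempty $U\subseteq F$ of diameter at most $R$ has $w(U,F\setminus U)\le\frac\gamma2\vol(U)$, delete $U$. In each step, $\vol(U)$ is at most twice the weight of the edges that disappear. If $F$ became empty, the deleted sets would form a partition that cuts weight at most $\gamma$. So the process stops at a nonempty $F$, in which every nonempty $U$ of diameter at most $R$ satisfies $w(U,F\setminus U)>\frac\gamma2\vol(U)$. In particular, all degrees are positive.

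Let $P$ be the lazy random walk on this graph, so $\pi$ is proportional to the degree. Let $f$ be supported on a set of diameter at most $R$, and put $\Sigma=\sum_x\deg(x)f(x)^2$. Integrating the expansion bound over the level sets of $f^2$, and then applying Cauchy--Schwarz, gives
\[
\frac\gamma2\,\Sigma\le\sum_{\{x,y\}}w_{xy}\,|f(x)^2-f(y)^2|
\le\Big(\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2\Big)^{1/2}(2\Sigma)^{1/2}.
\]
Hence $\sum_x\deg(x)f(x)(f-Pf)(x)=\frac12\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2\ge\gamma^2\Sigma/16$. That is, $\langle f,Pf\rangle\le\lambda\|f\|^2$. A lazy reversible chain is positive semidefinite, so the norm bound follows.
\end{proof}

\begin{example}[Hamming cubes]\label{ex:cubes}
Let $M_{\rm cube}$ be the disjoint union of the cubes $\{0,1\}^N$, with normalized Hamming distance within a cube and distance $1$ between cubes. A subset of $\{0,1\}^N$ of diameter at most $1/4$ has at most $2^{0.82N}$ points. By the edge-isoperimetric inequality, a partition into such sets cuts at least a $0.18$ fraction of the edges. Edges have length $1/N$, so $M_{\rm cube}$ fails at $(1/4,1/6)$. The cubes $\{\pm N^{-1/2}\}^N$ show in the same way that the unit ball of $\ell_2$ is not decomposable.
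\end{example}

\section{Interior Points from Private Estimators}\label{sec:lower}

This section proves the lower bound. It does not use separability.

\paragraph{Road Map.}
We first consider an \emph{aggregator}, which receives $k$ nearby points of $M$ and must return a point not far from them. We turn any aggregator into an interior point algorithm. We then build an aggregator from a private estimator.

\subsection{From Aggregators to Interior Points}

\begin{proposition}\label{prop:hidden}
Suppose $M$ fails at $(R,\gamma)$. For all $k,N\in\N$ and $\eta,\xi>0$ there is a finite set $F\subseteq M$ with the following property. Let $K:F^k\to F$ be $(\eps,\delta)$-DP, and suppose that
\[
\Pr[d(K(x_1,\dots,x_k),x_1)\le R/4]\ge s
\]
for every tuple of diameter at most $\eta$. Then some $(\eps,\delta)$-DP algorithm $I:[N]^k\to[N]$ satisfies $\Pr[\min_it_i\le I(t)\le\max_it_i]\ge s-\xi$ on every input $t$.
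\end{proposition}

\begin{algorithm}[t]
\caption{\textsc{InteriorPoint}}\label{alg:ip}
\begin{algorithmic}[1]
\Require Times $t=(t_1,\dots,t_k)\in[N]^k$.
\Ensure A time in $[N]$.
\State Draw a stationary path $X_1,\dots,X_N$ with transition matrix $P^g$.
\State $Z\gets K(X_{t_1},\dots,X_{t_k})$.
\State \Return the first $u\in[N]$ that maximizes the score $b_Z(X_u)$ defined in~\eqref{eq:score}.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We may assume $\eta\le R/8$. Let $\lambda=1-\gamma^2/16$, and choose $g\in\N$ with $\lambda^gN^{(k+3)/2}\le\xi$. Take $F,P,\pi$ from Lemma~\ref{lem:walk} with step length $\eta/(gN)$. Let $X_1,\dots,X_N$ be a stationary chain with transition matrix $P^g$. This path always has diameter at most $\eta$.

For $t\in[N]^k$, $v\in[N]$ and $x,z\in F$, define
\begin{equation}\label{eq:score}
a^{t,v}_z(x)=\Pr[K(X_{t_1},\dots,X_{t_k})=z\mid X_v=x],
\qquad
b_z(x)=\sum_{t\in[N]^k}\sum_{v\in[N]}a^{t,v}_z(x).
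\end{equation}
Then $\sum_za^{t,v}_z(x)=1$ and $\sum_zb_z(x)=N^{k+1}$. The scores $b_z$ do not depend on any input. Let $I$ be Algorithm~\ref{alg:ip}.

\textbf{Privacy.} For a fixed path, neighboring inputs to $I$ give neighboring inputs to $K$, and the last line is post-processing. The path is independent of the input, so $I$ is $(\eps,\delta)$-DP.

\textbf{Utility.} Put $B_z=F\cap B(z,3R/8)$ and $U_z=F\cap B(z,R/2)$. A walk that starts in $B_z$ stays in $U_z$ for $gN$ steps, and $U_z$ has diameter at most $R$. So if $f$ is supported on $B_z$ and $1\le j\le N$, then for every $f'$,
\begin{equation}\label{eq:decay}
\langle f,P^{gj}f'\rangle=\langle f,(P_{U_z})^{gj}f'\rangle\le\lambda^g\,\|f\|\,\|f'\| ,
\end{equation}
with inner products and norms in $L^2(\pi)$.

Fix the input $t$, and let $G$ be the event $d(Z,X_{t_1})\le R/4$. Then $\Pr[G]\ge s$, and on $G$ the whole path lies in $B_Z$. Let $v=\max_it_i$, write $a=a^{t,v}$, and consider any $u>v$. If $I(t)=u$, then
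\[
b_Z(X_u)\ge b_Z(X_v)\ge a_Z(X_v),
\]
and $a_Z(X_v)>0$ almost surely. By the Markov property, $Z$ and $X_u$ are independent given $X_v$. So $(X_v,Z,X_u)$ takes the value $(x,z,y)$ with probability $\pi(x)\,a_z(x)\,P^{g(u-v)}(x,y)$. Therefore
\begin{align*}
\Pr[G\text{ and }I(t)=u]
&\le\E\left[1\{X_v\in B_Z\}\sqrt{\frac{b_Z(X_u)}{a_Z(X_v)}}\,\right]
=\sum_z\big\langle1_{B_z}\sqrt{a_z},\,P^{g(u-v)}\sqrt{b_z}\big\rangle\\
&\le\lambda^g\Big(\sum_z\|\sqrt{a_z}\|^2\Big)^{1/2}\Big(\sum_z\|\sqrt{b_z}\|^2\Big)^{1/2}
=\lambda^gN^{(k+1)/2},
\end{align*}
by~\eqref{eq:decay} and Cauchy--Schwarz. By reversibility, the same bound holds for $u<\min_it_i$, using $v=\min_it_i$. Summing over at most $N$ values of $u$ bounds the probability of failing on $G$ by $\xi$.
\end{proof}

\subsection{From Estimators to Aggregators}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider a mixture-stable problem whose parameter space fails at $(R,\gamma)$. For all $n\in\N$ and $\eps,\delta\ge0$, every $(\eps,\delta)$-DP estimator $A$ satisfies
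\[
\inf_{p\in\cP}\ \Pr_{S\sim p^n}[d(A(S),\theta(p))\le R/16]\le n\delta .
\]
\end{theorem}

\begin{proof}
Let $s$ be the infimum, and fix $\xi>0$. Take $\eta$ from Definition~\ref{def:mix} for $\zeta=\min\{R/16,\xi/n\}$. Choose $k\ge\max\{n,n^2/\xi\}$, then $N$ from Lemma~\ref{lem:ip}, and then $F$ from Proposition~\ref{prop:hidden}. For each $x\in F$ fix $p_x\in\cP$ with $\theta(p_x)=x$.

Define $K(x_1,\dots,x_k)$ as follows. Pick a uniformly random sequence of $n$ distinct indices $i_1,\dots,i_n$. Draw $S\sim p_{x_{i_1}}\otimes\dots\otimes p_{x_{i_n}}$. Return the point of $F$ nearest to $A(S)$, breaking ties in a fixed order.

\textbf{Privacy.} Change one input and condition on the indices. If the changed position is not selected, the output law is unchanged. Otherwise the two datasets can be coupled to be neighbors. The position is selected with probability $n/k$, so $K$ is $(\eps,n\delta/k)$-DP.

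\textbf{Utility.} Suppose the input has diameter at most $\eta$, and put $\bar p=\frac1k\sum_ip_{x_i}$. Sampling indices with replacement would give $S\sim\bar p^{\,n}$. So the law of $S$ is within $n^2/k\le\xi$ of $\bar p^{\,n}$ in TV. Mixture-stability gives $q\in\cP$ with $\TV(q^n,\bar p^{\,n})\le\xi$ and $d(\theta(q),x_1)\le R/16$. Hence, with probability at least $s-2\xi$, the estimate $A(S)$ is within $R/8$ of $x_1$. In that case the output of $K$ is within $R/4$ of $x_1$.

Proposition~\ref{prop:hidden} and Lemma~\ref{lem:ip} now give $s-3\xi\le k\cdot n\delta/k+\xi$. Let $\xi\to0$.
\end{proof}

\begin{remark}[Comparison to earlier lower bounds]
Hopkins et al.~\cite{HIK24} relate replicable mean estimation in $\R^N$ to tilings of small surface area. In that setting one can choose distributions $p_x$ that vary continuously in TV with the mean $x$, so a replicable algorithm induces a partition directly. A general problem offers no such family. Recent lower bounds for private classification use random graphs~\cite{Sep26} and examples drawn from a hidden path in a graph~\cite{ST26}. Those papers design a graph to obtain a hard class. Here the graph is extracted from an arbitrary non-decomposable space, and only its spectral gap is used.
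\end{remark}

\section{Main Theorem}

\begin{theorem}[Characterization]\label{thm:main}
Consider a problem that is solvable with sample complexity $m$ and has a separable parameter space $M$. Each statement below implies the next. If the problem is mixture-stable, all four are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $M$ is decomposable.
\item The problem is replicably solvable.
\item The problem is privately solvable.
\item For every $\alpha>0$ there are $n\in\N$, $\eps<\infty$, $\delta<1/(2n)$, and an $(\eps,\delta)$-DP estimator with $n$ samples that is $\alpha$-accurate with probability at least $1/2$ for every $p\in\cP$.
\end{enumerate}
Under \textup{(a)}, the private sample complexity is
\[
O\left(m\left(\tfrac13\,\eta\big(\tfrac\alpha2,\tfrac\beta{32}\big),\tfrac\beta{32}\right)\frac1\eps\log\frac2{\beta\delta}\right).
\]
\end{theorem}

\begin{proof}
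(a)$\Rightarrow$(b). Take $\Phi$ from Lemma~\ref{lem:round} with parameters $(\alpha/2,\rho/4)$. Let $A$ be an estimator with accuracy $\eta(\alpha/2,\rho/4)/3$ and failure probability $\rho/4$, and output $\Phi(A(S),r)$. Each run returns $\Phi(\theta(p),r)$ except with probability $\rho/2$, and this point is $\alpha$-accurate.

(b)$\Rightarrow$(c). This step is from~\cite{GKM21,BGH23}. Put $\rho=\beta/8$ and $\delta_0=\min\{\delta,\beta/2\}$. Run the replicable estimator with one common seed on $k=\lceil C\log(2/\delta_0)/\eps\rceil$ disjoint blocks, and apply Fact~\ref{fact:mode} with $(\eps,\delta_0)$. Once the coins are fixed, one record affects one of the $k$ values, so the result is $(\eps,\delta)$-DP.

For utility, let $z$ be the output on one more independent block, used only in the analysis. For each real block, with probability at least $1-\rho$, the output is $z$ and $z$ is accurate. By Markov's inequality this holds for at least $3k/4$ blocks, except with probability $4\rho$. The total failure probability is at most $4\rho+\delta_0\le\beta$. This also gives the stated sample complexity.

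(c)$\Rightarrow$(d). With $\beta=\eps=1/2$ we have $n=O_\alpha(\log(2/\delta))$, so $n\delta<1/2$ for small $\delta$.

For mixture-stable problems, (d)$\Rightarrow$(a) is Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Let $\mathcal F$ be a VC class on a countable domain. Estimating an arbitrary distribution in the distance $\sup_{f\in\mathcal F}|p(f)-q(f)|$ is solvable and mixture-stable. It is known to be privately solvable exactly when $\mathcal F$ has finite Littlestone dimension~\cite{ALMM19,BunLM20,BouLM20}. We do not reprove this. Combined with Theorem~\ref{thm:main}, it shows that finite Littlestone dimension is the same as decomposability of this space.
\end{remark}

Next we show that every separable space carries a problem to which the equivalence applies.

\begin{lemma}\label{lem:universal}
Every separable metric space $M$ is the parameter space of a solvable, mixture-stable problem on a countable domain. In Definition~\ref{def:mix} one can take $\theta(q)=\theta(p_1)$.
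\end{lemma}

\begin{proof}
Let $D\subseteq M$ be countable and dense, and let $\cX=\N\times D$. The model consists of all $p=\sum_j2^{-j}\delta_j\otimes\mu_j$ for which some $x\in M$ satisfies
\[
\E_{y\sim\mu_j}\min\{1,d(x,y)\}\le2^{-j}\qquad\text{for all }j .
\]
This $x$ is unique, and we set $\theta(p)=x$. Every $x\in M$ occurs, since $D$ is dense.

To estimate $x$, return $y$ from the first record $(j,y)$ with the largest $j$. For every $J$, the error exceeds $\alpha$ with probability at most $(1-2^{-J})^n+2^{-J}/\alpha$. So the problem is solvable.

Given $\zeta\in(0,1)$, choose $J$ with $2^{-J}\le\zeta/2$, and put $\eta=\zeta2^{-J}/4$. Suppose $p_1,\dots,p_k$ have parameters within $\eta$ of $x=\theta(p_1)$, and let $\bar\mu_j$ be the components of their average. Pick $y_j\in D$ within $2^{-j-1}$ of $x$. Replace $\bar\mu_j$ by $(1-\frac\zeta2)\bar\mu_j+\frac\zeta2\delta_{y_j}$ for $j\le J$, and by $\delta_{y_j}$ for $j>J$. This moves the average by at most $\zeta$ in TV. The result is in the model and has parameter $x$, because $(1-\frac\zeta2)(2^{-j}+\eta)+\frac\zeta42^{-j}\le2^{-j}$ for $j\le J$.
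\end{proof}

\begin{corollary}[Ashtiani's conjecture fails in Wasserstein distance]\label{cor:w1}
Some class of distributions on $\R$ is learnable in the distance $W_1$, but is not privately learnable in $W_1$.
\end{corollary}

\begin{proof}
Let $(\cP,\theta)$ be the problem of Lemma~\ref{lem:universal} for $M_{\rm cube}$. For $x\in\{0,1\}^N$ let $\nu_x$ be the law of $4i+x_i$, with $i$ uniform in $[N]$. Within a cube, $W_1(\nu_x,\nu_y)=d(x,y)$. Between cubes, $W_1(\nu_x,\nu_y)\ge1$, as the means show. Fix an injective code $(N,w)\mapsto c(N,w)\in[0,\frac1{400N}]$, where $w$ ranges over the records of $\cP$. For $p\in\cP$ with $\theta(p)=x\in\{0,1\}^N$, let $q_p$ be the law of $Y+c(N,w)$ for independent $Y\sim\nu_x$ and $w\sim p$. Our class is $\{q_p:p\in\cP\}$.

Each sample reveals $N$ and $w$. If $N\ge1/\alpha$, compute an $\alpha/2$-accurate estimate $\hat x$ from the records $w$, and output $\nu_{\hat x}$. Otherwise the support lies in $[0,4/\alpha+2]$, and the empirical distribution converges at a rate depending only on $\alpha$. So the class is learnable.

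The problem of estimating $x$ from $q_p$ is mixture-stable. Indeed, parameters within $\eta<1$ lie in one cube. Replacing all their laws $\nu_x$ by the first one moves a mixture by at most $\eta$ in TV, and then Lemma~\ref{lem:universal} applies to the law of $w$. Finally, an estimate within $1/400$ of $q_p$ is within $1/200$ of $\nu_x$, so it determines $x$ to within $1/100<1/64$. By Example~\ref{ex:cubes} and Theorem~\ref{thm:lower}, a private learner achieves this with worst-case probability at most $n\delta$.
\end{proof}

\section{The Geometry of Learnable Classes}

The first proposition restates the coupling argument of~\cite{AAB26} in metric terms. The second is its converse.

\begin{proposition}\label{prop:learn-dec}
If $\cQ$ is learnable with sample complexity $m$, then $(\cQ,\TV)$ is decomposable.
\end{proposition}

\begin{proof}
Fix $\alpha,\gamma\in(0,1)$ and a finite $F\subseteq\cQ$, and let $n=m(\alpha/4,\gamma/4)$. For $p\in F$, run the learner on $S\sim p^n$, and let $\mu_p$ be the law of the element of $F$ nearest to its output. This element is within $\alpha/2$ of $p$ with probability at least $1-\gamma/4$. Also $\TV(\mu_p,\mu_q)\le n\TV(p,q)$.

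Draw $(Z_p)$ by Fact~\ref{fact:cs}. Group the points with $\TV(Z_p,p)\le\alpha/2$ by the value of $Z_p$, and make the others singletons. The cells have diameter at most $\alpha$. Two points within $\gamma/(4n)$ are separated with probability at most $\gamma/2+2\cdot\gamma/4=\gamma$.
\end{proof}

\begin{proposition}\label{prop:realize}
Every separable decomposable space $M$ is uniformly equivalent to a class on a countable domain that is learnable with $O(\log(2/\beta)/\alpha)$ samples.
\end{proposition}

\begin{proof}
Let $D$ be countable and dense, and set $r_1=1$. Taking laws of roundings in Lemma~\ref{lem:round}, we recursively choose distributions $\mu^j_x$ on $D\cap B(x,r_j)$ and radii $0<r_{j+1}\le r_j/2$ such that
\[
d(x,y)\le2r_{j+1}\quad\Longrightarrow\quad\TV(\mu^j_x,\mu^j_y)\le2^{-j}.
\]
The maps $x\mapsto\mu^j_x$ need not be continuous, so we compose them. For $J\ge j$, start from $y_{J+1}=x$, draw $y_i\sim\mu^i_{y_{i+1}}$ for $i=J,\dots,j$, and let $\nu^{j,J}_x$ be the law of $y_j$. By data processing,
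\[
d(x,y)\le2r_{J+1}\quad\Longrightarrow\quad\TV(\nu^{j,J}_x,\nu^{j,J}_y)\le2^{-J}.
\]
The law $\nu^{j,J+1}_x$ is a mixture of laws $\nu^{j,J}_y$ with $d(x,y)\le r_{J+1}$, so it is within $2^{-J}$ of $\nu^{j,J}_x$. Hence these laws converge as $J\to\infty$. The limit $\nu^j_x$ is supported on $B(x,2r_j)$, and $\TV(\nu^j_x,\nu^{j,J}_x)\le2\cdot2^{-J}$.

Put $p_x=\sum_j2^{-j}\delta_j\otimes\nu^j_x$. If $d(x,y)\le2r_{J+1}$, then $\TV(\nu^j_x,\nu^j_y)\le5\cdot2^{-J}$ for all $j\le J$, and so
\begin{equation}\label{eq:uc}
\TV(p_x,p_y)\le6\cdot2^{-J}.
\end{equation}
If $d(x,y)>4r_j$, then $\nu^j_x$ and $\nu^j_y$ have disjoint supports, so $\TV(p_x,p_y)\ge2^{-j}$. Thus $x\mapsto p_x$ is a uniform equivalence onto its image.

The learner takes a record $(j,y)$ with the largest $j$ and outputs $p_y$. If $j>J$, then $d(x,y)\le2r_{J+1}$ and~\eqref{eq:uc} applies. Each record has $j>J$ with probability $2^{-J}$. Taking the least $J$ with $6\cdot2^{-J}\le\alpha$ gives the sample complexity.
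\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losses}]
Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(i). Applied to the problem of Lemma~\ref{lem:universal}, it gives (i)$\Rightarrow$(ii). Proposition~\ref{prop:realize} gives (ii)$\Rightarrow$(iii). Decomposability is preserved by uniform equivalences, so Proposition~\ref{prop:learn-dec} gives (iii)$\Rightarrow$(ii).
\end{proof}

\section{Stronger Forms of Stability}

Proposition~\ref{prop:realize} lets us build learnable classes by choosing a metric. We use it to rule out global stability. Topological arguments of this kind are due to~\cite{CMY23,DPVV23}, and~\cite{BHH25} separates privacy from global stability for partial concept classes.

\begin{theorem}[No globally stable learner]\label{thm:global}
There are $\alpha_0>0$ and a class $\cQ$ on a countable domain, learnable with $O(\log(2/\beta)/\alpha)$ samples, such that for every $n$ and every learner $A$,
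\[
\inf_{p\in\cQ}\ \sup_{q:\,\TV(p,q)<\alpha_0}\ \Pr_{S\sim p^n}[A(S)=q]=0 .
\]
\end{theorem}

\begin{proof}
Let $M$ be the disjoint union of the cubes $[0,1]^N$. Different cubes are at distance $1$, and within a cube
\[
d(x,y)=\sum_{j\ge1}2^{-j}\min\{1,N^j\|x-y\|_\infty\}.
\]
Fix $J\in\N$ and $\gamma\in(0,1)$. Partition each cube by a randomly shifted grid of width $2^{-J}N^{-J}$. The cells have diameter at most $2\cdot2^{-J}$. If $d(x,y)\le\gamma2^{-2J-1}$, the term $j=J+1$ gives $N^{J+1}\|x-y\|_\infty\le\gamma2^{-J}$. A union bound over coordinates then shows that $x$ and $y$ are separated with probability at most $\gamma$. So $M$ is decomposable, and Proposition~\ref{prop:realize} gives a class $\cQ=\{p_x\}$. Choose $\alpha_0$ so that $d(x,y)=1$ implies $\TV(p_x,p_y)\ge2\alpha_0$.

Suppose the infimum exceeds some $c>0$. For each distribution $q$ let
\[
U_q=\Big\{x\in[0,1]^N:\TV(p_x,q)<\alpha_0\text{ and }\Pr_{S\sim p_x^n}[A(S)=q]>c\Big\}.
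\]
These sets cover the cube, and they are open because $x\mapsto p_x$ is continuous. None meets two opposite faces, since such points are at distance $1$. By Lebesgue's covering theorem, applied to a finite subcover, some point lies in $N+1$ of the sets. Hence $(N+1)c\le1$ for every $N$, a contradiction.
\end{proof}

This class is replicably learnable by Theorem~\ref{thm:main}. However, no bounded number of shared random bits suffices, since the best of boundedly many seeds would give an accurate output of constant probability. Without separability, replicability itself can fail.

\begin{theorem}[No replicable learner]\label{thm:norep}
There is a class $\cQ$ on a standard Borel space, learnable with $O(\log(2/\beta)/\alpha)$ samples, such that for every $n$ and every jointly measurable learner $A$,
\[
\inf_{p\in\cQ}\ \Pr_{S,S'\sim p^n,\ r}\big[A(S;r)=A(S';r)\text{ and }\TV(A(S;r),p)<1/2\big]=0 .
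\]
\end{theorem}

This class is privately learnable by~\cite{AAB26}. So their universal coupling cannot be turned into a replicable learner, although correlated sampling does exactly that on countable domains~\cite{KKMV23}. The proof is in Appendix~\ref{app:norep}.

\appendix

\section{Proof of Lemma~\ref{lem:ip}}\label{app:ramsey}

Choose $J\in\N$ and $\kappa>0$ with $ke^\eps/J+(k+1)\kappa\le\xi$. We identify a $k$-subset of $[N]$ with its increasing listing. Color each set $T=\{u_0<\dots<u_k\}$ by the vector
\[
\Big(\big\lfloor\Pr[I(T\setminus\{u_j\})\le u_j]/\kappa\big\rfloor\Big)_{j=0}^k .
\]
The number of colors is bounded in terms of $k$ and $\kappa$. By Ramsey's theorem, if $N$ is large enough, some $H\subseteq[N]$ of size $k+2J$ has all its $(k+1)$-subsets of one color. So there are numbers $c_0,\dots,c_k$ such that
\[
c_j\le\Pr[I(t)\le u]\le c_j+\kappa
\]
whenever $t\subseteq H$ has size $k$, $u\in H\setminus t$, and exactly $j$ entries of $t$ are below $u$.

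Fix $j\in[k]$. Take the $j-1$ smallest and the $k-j$ largest elements of $H$ as entries, and let $v_0<\dots<v_{2J}$ be the remaining elements. For $i\in[J]$, let $t^{(i)}$ be the input whose $j$th entry is $v_{2i-1}$. Then $I(t^{(i)})$ lies in $(v_{2i-2},v_{2i}]$ with probability at least $c_j-c_{j-1}-\kappa$. These $J$ intervals are disjoint, so one of them has probability at most $1/J$ under $I(t^{(1)})$. The inputs $t^{(i)}$ are pairwise neighbors, so
\[
c_j-c_{j-1}\le e^\eps/J+\delta+\kappa .
\]
Finally, take any $k$-subset $t$ of $H$ that omits $\min H$ and $\max H$. The algorithm returns an interior point of $t$ with probability at most $c_k+\kappa-c_0\le k\delta+\xi$. \qed

\section{A Learnable Class with No Replicable Learner}\label{app:norep}

We prove Theorem~\ref{thm:norep}. The parameter consists of $k$ levels, each with infinitely many switches. At the top level, all changes of small Euclidean norm are hard to detect. At a lower level, a small change is hard to detect if a switch one level up points in its direction. We show that a measurable replicable learner must locally ignore each switch of the top level. We can then turn such a switch on unnoticed, so the learner must also ignore the level below, and so on. At level one this contradicts accuracy.

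\subsection{The Class}

Fix $k\in\N$. Let $H$ be the countable set of finitely supported rational sequences of Euclidean norm at most $1$. A \emph{switch} is a pair $(j,i)\in[k]\times\N$, and $j$ is its \emph{level}. A \emph{configuration} $x$ gives each switch a position $t^j_i\in\R$ and a direction $h^j_i\in H$. We write $t^j=(t^j_i)_{i\in\N}$. Let $\mathcal C_k$ be the set of configurations with all positions in $\mathbb Q\cap[0,1]$. We view it as a countable product of countable discrete sets, so it is a Polish space.

For $\ell\in[k]$ put $\sigma_\ell=2^{-5\ell^2}$ and $\phi_\ell=2^{-\ell}$. Let the $\xi^j_i$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Define
\[
y^\ell=t^\ell+\sigma_\ell\,\xi^\ell,\qquad
y^j=t^j+\sum_{i:\ y^{j+1}_i>1-\phi_\ell}(\sigma_\ell)^i\,\xi^j_i\,h^{j+1}_i\qquad(j=\ell-1,\dots,1).
\]
Always $|y^j_i-t^j_i|\le2\sigma_\ell\le\phi_\ell/8$. Call a switch of level $j\le\ell$ \emph{active} if $y^j_i>1-\phi_\ell$, and \emph{visible} if $y^j_i>\phi_\ell$. Active switches are visible. The \emph{$\ell$th view} of $x$ consists of $y^1,\dots,y^\ell$ and the directions of the visible switches. Let $V_\ell(x)$ be its law, and put
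\[
p_x=\sum_{\ell=1}^k3\cdot4^{-\ell}\,\delta_{(k,\ell)}\otimes V_\ell(x)\;+\;4^{-k}\,\delta_{(k,k+1)}\otimes\delta_x .
\]
This is defined, and Borel in $x$, for all configurations. The class is $\cQ=\{p_x:k\in\N,\ x\in\mathcal C_k\}$.

\begin{lemma}\label{lem:view}
Fix $\ell$, configurations $x=(t,h)$ and $x'=(t',h')$, and a square-summable array $v=(v^j_i)_{j\le\ell,\,i\in\N}$. Suppose that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item every switch with $j\le\ell$ and $t^j_i>\frac78\phi_\ell$ has the same direction in $x$ and $x'$;
\item $t'^{\,\ell}=t^\ell+\sigma_\ell v^\ell$, and $t'^{\,j}=t^j+\sum_i(\sigma_\ell)^iv^j_ih^{j+1}_i$ for $j<\ell$;
\item for $j<\ell$, we have $v^j_i=0$ unless $t^{j+1}_i>1-\frac78\phi_\ell$.
\end{enumerate}
Then $\TV(V_\ell(x),V_\ell(x'))\le2\|v\|_2$.
\end{lemma}

\begin{proof}
The square root of the noise density is absolutely continuous on $\R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So the Hellinger affinity between the density and its shift by $a$ is at least $1-\pi^2a^2/8$. Affinities multiply over independent coordinates, and $\TV^2\le2(1-\text{affinity})$. Hence the noise arrays $\xi$ and $\xi'$ for $x$ and $x'$ can be coupled so that $\xi=\xi'+v$, except with probability $2\|v\|_2$.

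On this event the two vectors $y^\ell$ agree. If the vectors agree at some level, the same switches of that level are visible, and the same are active. By (i) their directions agree. By (iii) each of them that carries a nonzero coefficient in (ii) is active. So by (ii) the vectors agree one level down. By induction the two views are equal.
\end{proof}

\begin{lemma}
$\cQ$ is learnable with $O(\log(2/\beta)/\alpha)$ samples.
\end{lemma}

\begin{proof}
Take a record whose tag $(k,L)$ has the largest $L$. If $L=k+1$, it reveals $x$, and we output $p_x$. Otherwise form a configuration $x'$ from the observed vectors $y^j$ and the visible directions, set everything else to zero, and output $p_{x'}$. This learner is Borel.

Fix $\ell<L$, so that $\phi_L\le\phi_\ell/2$. We check the hypotheses of Lemma~\ref{lem:view}. A switch with position above $\frac78\phi_\ell$ is visible in view $L$, which gives (i). A switch that is active in view $L$ has position above $1-\frac98\phi_L>1-\frac78\phi_\ell$. So (ii) and (iii) hold, with $|v^j_i|\le(\sigma_L/\sigma_\ell)^i$ for $j<\ell$ and $\|v^\ell\|_2\le2\sigma_L/\sigma_\ell$. Therefore
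\[
\TV(V_\ell(x),V_\ell(x'))\le4\sqrt L\,\sigma_L/\sigma_{L-1}\le4^{-L}.
\]
The components with index at least $L$ have total weight $4^{1-L}$, so $\TV(p_x,p_{x'})\le5\cdot4^{-L}$. Let $L_0$ be least with $5\cdot4^{-L_0}\le\alpha$. Each record has index at least $\min\{L_0,k+1\}$ with probability at least $4^{1-L_0}\ge\alpha/5$, which gives the bound.
\end{proof}

\subsection{The Lower Bound}

Suppose the infimum in Theorem~\ref{thm:norep} is $c>0$. Put $\Lambda=8n/c$, fix $k$ with $4\Lambda2^{-k}\le c/4$, and let $\iota=2\Lambda4^{-k}$. All configurations below are in $\mathcal C_k$.

\paragraph{Heavy outputs.}
Let $a_{x,r}(q)=\Pr_{S\sim p_x^n}[A(S;r)=q]$. Draw $\tau$ uniformly from $[c/4,c/2]$, independently of $r$, and define the random set
\[
\Psi(x)=\{q:a_{x,r}(q)>\tau\}.
\]
It has at most $4/c$ elements. Call $q$ \emph{accurate for $x$} if $\TV(q,p_x)<1/2$. Given $r$, the event in the theorem has probability $\sum_{q\text{ accurate}}a_{x,r}(q)^2\le\max_{q\text{ accurate}}a_{x,r}(q)$. So this maximum has mean at least $c$, and
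\begin{equation}\label{eq:acc}
\Pr[\Psi(x)\text{ contains an element accurate for }x]\ge c/2 .
\end{equation}
The function $\dis(x,x')=\Pr_{r,\tau}[\Psi(x)\ne\Psi(x')]$ satisfies the triangle inequality, and
\begin{equation}\label{eq:lip}
\dis(x,x')\le\frac4c\,\E_r\sum_q|a_{x,r}(q)-a_{x',r}(q)|\le\Lambda\,\TV(p_x,p_{x'}).
\end{equation}

\paragraph{Generic configurations.}
The relation $a_{x,r}(q)>\tau$ is Borel and has finite sections. By the Lusin--Novikov theorem~\cite[18.10]{Kec95}, the set $\Psi(x)$ is a Borel function of $(x,r,\tau)$. Encode finite sets by numbers in $[0,1]$ through a Borel injection. By Fubini's theorem, $x\mapsto\Psi(x)$ is then a Borel map from $\mathcal C_k$ to the separable space $L^1$ of functions of $(r,\tau)$. Such a map has a continuous restriction to some comeager set~\cite[8.38]{Kec95}.

Swapping two states of one switch is a homeomorphism, and these swaps generate a countable group. Intersecting over the group, we may assume that the comeager set is closed under changing finitely many switches. Call its elements \emph{generic}. A \emph{cylinder} is a set obtained by fixing the states of finitely many switches. Every cylinder contains generic configurations.

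If generic $y,y'$ tend to generic $x,x'$, then
\begin{equation}\label{eq:lsc}
\Pr[\Psi(x)\ne\Psi(x')\text{ and }\Psi(y)=\Psi(y')]\to0 .
\end{equation}
Indeed, on this event $0<|\Psi(x)-\Psi(x')|\le|\Psi(x)-\Psi(y)|+|\Psi(x')-\Psi(y')|$, and the right side tends to $0$ in probability.

\paragraph{Descending the levels.}
Call $x,x'$ \emph{$b$-close at level $j$} if the following hold: they differ only in finitely many switches of level $j$; $\|t^j-t'^{\,j}\|_2\le b$; and their directions differ only where both positions are at most $b$. Consider two statements.
\begin{itemize}[itemsep=1pt]
\item $\mathsf{Small}_j(s)$: for some cylinder and some $b>0$, all generic $x,x'$ in the cylinder that are $b$-close at level $j$ satisfy $\dis(x,x')\le s$.
\item $\mathsf{Single}_j(s)$: for some cylinder, all generic $x,x'$ in it that differ in just one switch, of level $j$, satisfy $\dis(x,x')\le s$.
\end{itemize}

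\begin{lemma}\label{lem:small-single}
$\mathsf{Small}_j(s)$ implies $\mathsf{Single}_j(s+\iota)$.
\end{lemma}

\begin{proof}
Let the cylinder $U$ and the radius $b$ witness $\mathsf{Small}_j(s)$, and suppose $\mathsf{Single}_j(s+\iota)$ fails. For $J\in\N$ put $\kappa=\iota/(8J)$ and $T=\lceil1/\kappa\rceil+1$. Choose $J$ so large that $\sqrt T/J\le b$. A \emph{move} changes one switch of level $j$. It alters the position by at most $1/J$, and alters the direction only if the old and new positions are at most $1/J$.

For $i=0,\dots,T$ we construct a generic pair in $U$ that differs by moves at no more than $i$ distinct switches and has $\dis\ge i\kappa$. Since $T\kappa>1$, this is a contradiction. For $i=0$ take two equal configurations.

Let $x,x'$ be the current pair, and let $E$ be the event $\Psi(x)\ne\Psi(x')$. The pair is $b$-close, so $\Pr[E]\le s$. Let $W$ be a finite set of switches that contains those fixed by $U$ and those where $x$ and $x'$ differ. By~\eqref{eq:lsc} we can take $W$ so large that
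\begin{equation}\label{eq:keep}
\Pr[E\text{ and }\Psi(y)=\Psi(y')]\le\kappa
\end{equation}
for all generic $y,y'$ that agree on $W$ with $x,x'$ respectively.

Since $\mathsf{Single}_j(s+\iota)$ fails, there are generic $y_0,y_{2J}$ that agree with $x$ on $W$, differ in one switch of level $j$, and have $\dis(y_0,y_{2J})>s+\iota$. That switch is outside $W$. Join them by moves $y_0,y_1,\dots,y_{2J}$: lower the position to $0$ in $J$ equal steps, then raise it in $J$ equal steps with the new direction. Let $y'_u$ be $y_u$ with the switches in $W$ set as in $x'$. The chain
\[
y_0,\ y'_0,\ y_1,\ y'_1,\ \dots,\ y'_{2J-1},\ y_{2J}
\]
has $4J$ consecutive pairs. Each is a generic pair in $U$ that differs by the moves between $x$ and $x'$ and at most one new move.

With probability more than $\iota$, the event $E$ fails and $\Psi(y_0)\ne\Psi(y_{2J})$. So some consecutive pair disagrees outside $E$ with probability at least $\iota/(4J)=2\kappa$. By~\eqref{eq:keep}, this pair has $\dis\ge\Pr[E]+\kappa$, as required.
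\end{proof}

\begin{lemma}\label{lem:single-small}
$\mathsf{Small}_k(\iota)$ holds. For $j\ge2$, $\mathsf{Single}_j(s)$ implies $\mathsf{Small}_{j-1}(2s+\iota)$.
\end{lemma}

\begin{proof}
We always take $b$ rational and at most $\frac78\phi_k$. Then $b$-close pairs satisfy condition (i) of Lemma~\ref{lem:view} for every view.

Let $x,x'$ be $b$-close at level $k$. The views below $k$ have the same law, and the $k$th views are within $2b/\sigma_k$. For small $b$ this gives $\TV(p_x,p_{x'})\le2\cdot4^{-k}$, and~\eqref{eq:lip} gives $\dis(x,x')\le\iota$.

Now let $U$ witness $\mathsf{Single}_j(s)$. Pick a switch $(j,i)$ that $U$ does not fix, and choose $b$ with $2b/(\sigma_k)^i\le4^{-k}$. Let $x,x'\in U$ be generic and $b$-close at level $j-1$. Then $h=(t'^{\,j-1}-t^{j-1})/b$ lies in $H$. Obtain $\tilde x,\tilde x'$ from $x,x'$ by giving switch $(j,i)$ position $1$ and direction $h$. Both $\dis(x,\tilde x)$ and $\dis(x',\tilde x')$ are at most $s$.

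Compare the $\ell$th views of $\tilde x$ and $\tilde x'$. For $\ell<j-1$ they have the same law. For $\ell=j-1$, Lemma~\ref{lem:view} applies with $v^\ell=bh/\sigma_\ell$. For $\ell\ge j$, it applies with the single nonzero entry $v^{j-1}_i=b/(\sigma_\ell)^i$. In all cases the views are within $4^{-k}$. Hence $\TV(p_{\tilde x},p_{\tilde x'})\le2\cdot4^{-k}$ and $\dis(\tilde x,\tilde x')\le\iota$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norep}]
Lemmas~\ref{lem:small-single} and~\ref{lem:single-small} give $\mathsf{Single}_j(s_j)$ for all $j$, where $s_k=2\iota$ and $s_{j-1}=2s_j+2\iota$. Thus
\[
s_1\le2^{k+1}\iota=4\Lambda2^{-k}\le c/4 .
\]
Take a cylinder that witnesses $\mathsf{Single}_1(s_1)$, and choose $N>16/c^2$ switches of level one that it does not fix. Let $x_0$ be a generic configuration in the cylinder with these switches at position $0$. For $i\in[N]$, obtain $x_i$ by setting the $i$th of them to position $1$.

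Every record reveals all positions of level one to within $1/16$. So $p_{x_1},\dots,p_{x_N}$ are mutually singular, and no distribution is accurate for two of the $x_i$. By~\eqref{eq:acc} and $\dis(x_0,x_i)\le c/4$, the set $\Psi(x_0)$ contains an element accurate for $x_i$ with probability at least $c/4$. Its expected size is therefore at least $Nc/4>4/c$. This contradicts the bound on its size.
\end{proof}

\end{document}
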